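\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={40pc,650pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\s}{\sigma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

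\begin{document}

\title[Non-convex multispecies systems on high-dimensional lattices]{Phases and limit theorems for non-convex multispecies spin systems on high-dimensional lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nearest-neighbour systems of bounded vector spins on $\Z^d$ with coupling $J/(2d)$ between even and odd sites, where $J$ is an arbitrary real matrix. Their mean-field approximation is a bipartite, hence non-convex, multispecies Curie-Weiss model. Suppose that its global maximizers are non-degenerate. We prove that for large $d$, and for all nearby parameters, the periodic Gibbs states are exactly the mixtures of finitely many phases, at most one for each maximizer. Every phase has exponentially decaying correlations and obeys a central limit theorem whose covariance is close to the Curie-Weiss one. A maximizer can give a phase only if its Onsager-corrected pressure is maximal up to $O(d^{-3/2})$. No symmetry between the phases, positivity of $J$ or low temperature is required. For example, the Potts antiferromagnet with an even number $q$ of colours at inverse temperature $\beta/(2d)$, with $\beta>q$ fixed, has exactly $\binom{q}{q/2}$ periodic phases when $d$ is large.
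\end{abstract}

\maketitle

\section{Introduction}

The Curie-Weiss model replaces a lattice magnet by a finite-dimensional variational problem. When the interaction is not ferromagnetic, different sublattices magnetize differently and each needs its own order parameter. This is how multispecies models arose in the theory of antiferromagnets and metamagnets \cite{KC}. Their pressure and fluctuations were studied in \cite{GC,FC}. Camilli, Mingione and Osabutey \cite{CMO} dispensed with the convexity assumption usually placed on the interaction. For Ising spins they proved a central limit theorem (CLT) around each non-degenerate global maximizer of the variational function, conditional when there are several. These results make a prediction about the lattice system: its phases should correspond to maximizers, and each should fluctuate with the Curie-Weiss covariance.

The prediction is expected to be accurate in high dimension, with couplings of order $1/d$. Convergence of the pressure is classical in many cases \cite{KS,BM}, but it does not decide how many phases exist at a fixed $d$. For ferromagnetic interactions, Biskup and Chayes \cite{BC} used the infrared bound \cite{FSS} to show that the magnetization nearly optimizes the mean-field function, and they deduced first-order transitions; see also \cite{BCC}. Their method needs a positive definite interaction and does not count the Gibbs states. Chessboard estimates exclude states far from the expected ones, but Biskup and Koteck\'y \cite{BK} point out that this too leaves the number of states open. Pirogov-Sinai theory \cite{PS,Zah,BI} does count them, at low temperature, and it extends to certain Kac potentials \cite{LMP}. In high dimension, Peled and Spinka \cite{PSp} classified the periodic states of discrete systems whose dominant patterns are related by symmetry. For the Potts antiferromagnet they need an inverse temperature at least of order $d^{-1/4}\log^{3/2}d$, far above the mean-field scale. Recent work on the hard-core model \cite{HP,HC} concerns the location of its transition.

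The aim of this work is to prove the prediction for all bipartite nearest-neighbour models with bounded spins, under the non-degeneracy assumption of \cite{CMO}. We first compute the pressure beyond order $1/d$. We then classify the periodic Gibbs states, including at coexistence points where no symmetry relates the phases, and prove exponential decay of correlations and a CLT in every phase.

The proof uses no cluster expansion. Its first step is the computation of the Onsager term of the $1/d$ expansion \cite{GY}, which we need because an interface costs only order $1/d$ per bond. For this we split the interaction into a part of low rank and a part of small norm, in the spirit of \cite{BM}. Next, reflections in diagonal hyperplanes turn this bulk estimate into a local one that excludes metastable droplets. The folding argument is adapted from the theory of graph norms \cite{Hat,CL}. A contraction estimate for the Gibbs sampler then controls each phase on tori of one fixed size. Finally, transfer operators carry this control to all sizes, squaring the error whenever the size doubles. The squaring mechanism is not ours: we recall it, for one phase in two dimensions, from \cite{OAI}. We prove here the version that we need, in any dimension and with competing phases.

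Section 2 defines the model and Section 3 states the results, which are proved in Section 4. Section 5 discusses what remains open. The appendices collect the standard tools and one elementary estimate on traces.

\section{Model Description and Definitions}

Let $\rho_\ev,\rho_\od$ be compactly supported probability measures on $\R^K$, neither carried by a hyperplane. A site $x$ is even or odd according to the parity of the sum of its coordinates. It carries a spin $\s_x\in\R^K$ with prior $\rho_x\in\{\rho_\ev,\rho_\od\}$ and feels a field $h_x\in\{h_\ev,h_\od\}$, both chosen by parity. The $K$ components are the species present at $x$. We write $(\cdot,\cdot)$ for the scalar product and $(P\s)_x$ for the average of $\s$ over the $2d$ neighbours of $x$.

Let $J$ be any real $K\times K$ matrix. On a torus with even sides $\bL=(L_1,\dots,L_d)$, $L_j\ge4$, and volume $V=\prod_jL_j$, set
\begin{equation}\label{H}
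H(\s)=-\sum_{x\text{ even}}\big(\s_x,J(P\s)_x\big)-\sum_x(h_x,\s_x),
\qquad
\cG_\bL(d\s)=\frac{e^{-H(\s)}}{Z(\bL)}\prod_x\rho_x(d\s_x).
\end{equation}
We write $L$ for $\bL=(L,\dots,L)$. The pressure is $p_d=\lim_{L\to\infty}L^{-d}\log Z(L)$. A \emph{Gibbs state} is a solution on $\Z^d$ of the Dobrushin-Lanford-Ruelle (DLR) equations for \eqref{H}. It is \emph{periodic} if it is invariant under $N\Z^d$ for some $N$. We denote by $\Gamma$ the group generated by the even translations and the reflections $x_j\mapsto-x_j$.

Let $\Lambda_\ev$ be the log-Laplace transform of $\rho_\ev$ and $I_\ev$ its Legendre transform. For $a$ interior to the convex hull of the support, let $\chi_\ev(a)$ be the covariance of the exponential tilt of $\rho_\ev$ with mean $a$. With the same notation for odd sites, the \emph{Curie-Weiss function} and its \emph{Onsager correction} are
\begin{align}
f(a,b)&=\tfrac12\big[(a,Jb)+(h_\ev,a)+(h_\od,b)-I_\ev(a)-I_\od(b)\big],\\
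g(a,b)&=\tfrac18\tr\big(\chi_\ev(a)J\chi_\od(b)J^T\big)\ge0.
\end{align}
For Ising components, $f$ is, up to constants, the variational function of \cite{CMO} with $2K$ species of equal size. The interaction matrix is a multiple of $\left(\begin{smallmatrix}0&J\\J^T&0\end{smallmatrix}\right)$, which is indefinite whenever $J\neq0$.

Every global maximizer of $f$ solves
\begin{equation}\label{MFE}
a=\nabla\Lambda_\ev(h_\ev+Jb),\qquad b=\nabla\Lambda_\od(h_\od+J^Ta).
\end{equation}
It is \emph{non-degenerate} if the Hessian $\cH_f$ is negative definite there. Since
\begin{equation}\label{Hess}
-2\cH_f=\begin{pmatrix}\chi_\ev^{-1}&-J\\-J^T&\chi_\od^{-1}\end{pmatrix},
\end{equation}
this means $\|\chi_\ev^{1/2}J\chi_\od^{1/2}\|<1$.

\section{Main Results}

\subsection{The pressure per site in high dimension}

The first result holds for all parameters.

\begin{thm}\label{Tpressure}
Uniformly for $(J,h)$ in bounded sets,
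\[
p_d=\sup_{a,b}\Big\{f(a,b)+\frac{g(a,b)}{d}\Big\}+O(d^{-3/2}),
\]
where the supremum is over interior points.
\end{thm}

\subsection{The periodic Gibbs states}

From now on we fix $(J^0,h^0)$ and assume that \emph{all global maximizers of the corresponding $f$ are non-degenerate}. By compactness they are finitely many, say $m^i=(a^i,b^i)$ for $i=1,\dots,n$.

\begin{thm}\label{Tphases}
For every small $\zeta>0$ there are a neighbourhood $\cU$ of $(J^0,h^0)$ and a $d_0$ such that the following holds for $d\ge d_0$ and $(J,h)\in\cU$. There are a non-empty set $\cS\subset\{1,\dots,n\}$ and distinct $\Gamma$-invariant Gibbs states $\omega_i$, $i\in\cS$, such that:
\begin{enumerate}[\rm(i)]
\item the pair of sublattice magnetizations of $\omega_i$ is within $\zeta$ of $m^i$;
\item the periodic Gibbs states are exactly the convex combinations of the $\omega_i$;
\item for some $c_d>0$, and all bounded local $\phi,\phi'$ whose supports are separated by a distance $r$ in one coordinate direction,
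\[
|\Cov_{\omega_i}(\phi,\phi')|\le2\|\phi\|_\infty\|\phi'\|_\infty\,e^{-c_dr};
\]
\item $Z(L)e^{-p_dL^d}\to|\cS|$ as $L\to\infty$ along powers of $2$.
\end{enumerate}
\end{thm}

We call the $\omega_i$ the \emph{phases}. By (ii), symmetries of the model permute them. Hence, if the maximizers form a single orbit under such symmetries, there are exactly $n$ phases. In general the maximizers compete at order $1/d$. For $(J,h)\in\cU$, let $\pi_i$ be the value of $f+g/d$ at the local maximizer of $f$ that continues $m^i$.

\begin{thm}\label{Tselect}
In Theorem \ref{Tphases}, $\cU$ and $d_0$ can be chosen so that, with $C$ independent of $d$ and of $(J,h)\in\cU$,
\[
i\in\cS\quad\Longrightarrow\quad\pi_i\ge\max_j\pi_j-Cd^{-3/2}.
\]
Moreover, if a continuous path in $\cU$ joins two parameters with disjoint sets $\cS_0$ and $\cS_1$, then at some point of the path a phase from $\cS_0$ coexists with a phase outside $\cS_0$.
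\end{thm}

At $(J^0,h^0)$ itself, therefore, only the maximizers with the largest $g$ can survive for large $d$. As an illustration, consider the $q$-state Potts model, in which a bond with equal colours has weight $e^{\pm\beta/(2d)}$.

\begin{cor}\label{Potts}
Fix $q\ge2$.
\begin{enumerate}[\rm(a)]
\item For fixed $\beta>0$ and $d\ge d_0(q,\beta)$, the antiferromagnet has exactly one phase if $\beta<q$. It has exactly $\binom{q}{q/2}$ phases if $\beta>q$ and $q$ is even.
\item For $q\ge3$ and large $d$, the ferromagnet has exactly $q+1$ phases at some $\beta=\frac{2(q-1)}{q-2}\log(q-1)+O(1/d)$.
\end{enumerate}
\end{cor}

\subsection{Fluctuations of the magnetization}

Let $\mathbf m_R\in\R^{2K}$ be the pair of averages of the spins over the even and over the odd sites of $\{1,\dots,R\}^d$, with $R$ even.

\begin{thm}\label{Tclt}
In Theorem \ref{Tphases}, $\cU$ and $d_0$ can be chosen so that, under each $\omega_i$ and at fixed $d\ge d_0$,
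\[
\sqrt{R^d/2}\,\big(\mathbf m_R-\omega_i(\mathbf m_R)\big)\xrightarrow[R\to\infty]{\mathcal D}\mathcal N(0,\Sigma_i),
\qquad
\big\|\Sigma_i-(-2\cH_f(m^i))^{-1}\big\|\le\zeta,
\]
where the Hessian is computed at $(J^0,h^0)$.
\end{thm}

The matrix $(-2\cH_f(m^i))^{-1}$ is the covariance of the conditional Curie-Weiss CLT studied in \cite{CMO}.

\section{Proofs}

The constants $C,c>0$ may depend on the priors and on $(J^0,h^0)$, or in Section \ref{s41} on a bound for $(J,h)$. They never depend on $d$ or on the torus. Throughout, $d$ is large.

\subsection{Proof of Theorem \ref{Tpressure}}\label{s41}

For probability measures $\nu,\nu'$ on the two spin spaces, define $F(\nu,\nu')$ and $G(\nu,\nu')$ by the formulas for $f$ and $g$, using the means and covariances of $\nu,\nu'$. The relative entropies $\Ent(\nu|\rho_\ev)$ and $\Ent(\nu'|\rho_\od)$ replace $I_\ev$ and $I_\od$. Then $F$ is at most $f$ evaluated at the means.

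\begin{prop}\label{Ponsager}
Let $\Psi(\s)$ be affine in each spin and change by at most $C/d$ when one spin is changed. Then
\[
\log\int e^{-H+\Psi}\prod_xd\rho_x\le\sup_\xi\Big\{\frac1d\sum_{xy}\Big(F+\frac Gd\Big)(\xi_x,\xi_y)+\Psi(m)\Big\}+CVd^{-3/2}.
\]
The supremum is over product measures $\xi$, whose mean is denoted by $m$, and the sum is over bonds $xy$ with $x$ even.
\end{prop}

\begin{proof}
The eigenvalues of $P$ are $d^{-1}\sum_j\cos(2\pi l_j/L_j)$. By Hoeffding's inequality, the spectral projection $\Pi$ on $\{|P|>d^{-1/4}\}$ has rank at most $2Ve^{-\sqrt d/2}$. Partition the configurations into cells on which $\Pi\s$ varies by at most $\sqrt V/d$ in Euclidean norm. This takes at most $(Cd)^{K\operatorname{rank}\Pi}\le e^{V/d^2}$ cells, so it suffices to bound the integral over one cell.

Let $\nu$ be the normalized restriction of $e^{-H+\Psi}\prod d\rho_x$ to the cell, and let $\xi$ be the product of its one-site marginals. Put
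\[
X=\s-m,\qquad\tilde P=P(1-\Pi),\qquad U=\sum_{x\text{ even}}\big(X_x,J(\tilde PX)_x\big).
\]
On the cell $|\Pi X|\le\sqrt V/d$. The logarithm of the integral equals $\nu(-H+\Psi)-\Ent(\nu|\prod\rho_x)$, which is therefore at most
\[
\frac1d\sum_{xy}F(\xi_x,\xi_y)+\Psi(m)+\Big[\nu\big(U+\Psi-\Psi(m)\big)-\Ent(\nu|\xi)\Big]+\frac{CV}{d^2}.
\]
By the Gibbs variational principle and H\"older's inequality with $p=1+d^{-1/2}$ and $q=1+d^{1/2}$, the bracket is at most
\[
p^{-1}\log\xi(e^{pU})+q^{-1}\log\xi\big(e^{q(\Psi-\Psi(m))}\big).
\]
Since $\xi(\Psi)=\Psi(m)$, the second term is at most $CqV/d^2$ by the bounded differences inequality.

The matrix $\tilde P$ is an odd polynomial in $P$, so it only links sites of opposite parity. Integrating the even spins gives $\xi(e^{pU})=\xi(e^Y)$, where $Y=\sum_{x\text{ even}}\ell_x(pJ(\tilde PX)_x)$ and $\ell_x$ is the log-Laplace transform of $X_x$ under $\xi$. Each $\ell_x$ is convex and non-negative with bounded Hessian, so $|\nabla\ell_x|^2\le C\ell_x$. Thus $Y$ is convex and $|\nabla Y|^2\le Cd^{-1/2}Y$. Lemma \ref{Lself} gives $\log\xi(e^Y)\le(1+Cd^{-1/2})\xi(Y)$.

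The third derivatives of $\ell_x$ are bounded. Also $(\tilde P^2)_{xx}\le(P^2)_{xx}=1/(2d)$, so $\xi(|(\tilde PX)_x|^3)\le Cd^{-3/2}$. Hence
\[
\xi(Y)\le4p^2\sum_{x\text{ even},\ y\text{ odd}}(\tilde P_{xy})^2\,G(\xi_x,\xi_y)+CVd^{-3/2}.
\]
Replacing $\tilde P$ by $P$ changes the sum by at most $C\sqrt{V\operatorname{rank}\Pi}$, by the Cauchy-Schwarz inequality. This proves the claim.
\end{proof}

Taking $\Psi=0$ gives $p_d\le\sup(F+G/d)+Cd^{-3/2}$. Let $\nu$ have mean $a$, and let $\nu'_*$ be the tilt of $\rho_\od$ by $h_\od+J^Ta$. Then $F(\nu,\nu')=F(\nu,\nu'_*)-\frac12\Ent(\nu'|\nu'_*)$. By Pinsker's inequality, $|G(\nu,\nu')-G(\nu,\nu'_*)|\le C\Ent(\nu'|\nu'_*)^{1/2}$. Replacing $\nu'$ by $\nu'_*$ thus lowers $F+G/d$ by at most $Cd^{-2}$. Doing the same for $\nu$ shows that $\sup(F+G/d)=\sup(f+g/d)+O(d^{-2})$.

For the lower bound, integrate the odd spins exactly and use independent even spins of law $\nu$ as a trial measure. If $\bar\s$ is the average of $2d$ such spins, then
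\[
p_d\ge\tfrac12\big[(h_\ev,a)-\Ent(\nu|\rho_\ev)+\E\Lambda_\od(h_\od+J^T\bar\s)\big]=(F+G/d)(\nu,\nu'_*)+O(d^{-3/2})
\]
by Taylor's formula. Optimizing over $\nu$ proves Theorem \ref{Tpressure}.\qed

\subsection{Proof of Theorem \ref{Tphases}}

We identify $m^i$ with the configuration equal to $a^i$ on even sites and $b^i$ on odd sites. By \eqref{MFE} and the strict convexity of $\Lambda_\ev$, for $j\ne i$,
\begin{equation}\label{distinct}
a^j\ne a^i,\qquad b^j\ne b^i,\qquad\big(a^j-a^i,J^0(b^j-b^i)\big)>0.
\end{equation}
Let $\nu^i$ be the product of the tilted priors with mean $m^i$. Up to a factor $e^{\mathrm{const}\cdot V}$, the measure $e^{-H}\prod d\rho_x$ equals $e^{E}d\nu^i$, where
\[
E(\s)=\sum_{x\text{ even}}\big(\s_x-a^i,J((P\s)_x-b^i)\big)+\sum_x(u_x,\s_x-m^i_x).
\]
Here $u_\ev=h_\ev-h^0_\ev+(J-J^0)b^i$, and $u_\od$ is analogous. Both are small when $\cU$ is small. Let $e(a,b)$ be the value of $E/V$ on the configuration $(a,b)$. By \eqref{distinct}, there is $c_*>0$ such that, for small $\cU$,
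\begin{equation}\label{energy}
e(m^i)=0,\qquad e\ge2c_*\ \text{ in a fixed neighbourhood of each }m^j,\ j\ne i.
\end{equation}

The \emph{interpolating models} are the measures $\cG^s_\bL\propto e^{sE}d\nu^i$, for $s\in[0,1]$, $i\le n$ and $(J,h)\in\cU$. They have the form \eqref{H}. Up to a constant, their Curie-Weiss function is a convex combination of $f$ and of a strictly concave function maximized at $m^i$. By upper semicontinuity, for each $\epsilon>0$ there is therefore $c_\epsilon>0$ such that, for small $\cU$,
\begin{equation}\label{gap}
\text{this function is at most its maximum minus $2c_\epsilon$ at distance $\ge\epsilon$ from all the $m^j$.}
\end{equation}

We fix $k=30$ and $L_0=2^{d^2}$, and from now on all tori have sides at least $L_0$. Counting closed walks gives
\begin{equation}\label{heat}
P^j(x,y)\le P^k(0,0)\le Cd^{-15}\qquad(j\ge k).
\end{equation}
The parameters below are chosen in this order: a large $A$, then small $\eta_0$, $\eta_1$, $\eta$, $\varepsilon$, then $\cU$, and finally $d_0$.

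\subsubsection{A local estimate by folding}

Fix a set of $M$ coordinate directions, with $M$ independent of $d$, and call the other directions transverse. A \emph{face} is an $M$-dimensional unit cube parallel to the chosen directions.

\begin{lemma}\label{Lfold}
Let $r$ distinct faces $Q$ of the torus carry functions $\psi_Q$ of their spins, with $|\psi_Q|\le1$. Let $\Delta\ge0$ bound the increase of the pressure under every periodic perturbation in which each face carries either $0$ or the image of some $\psi_Q$ under $\Gamma$. Then
\[
\log\cG_\bL\big(e^{\sum\psi_Q}\big)\le r\Big(2\Delta+\frac{C2^d}{\min_jL_j}\Big).
\]
\end{lemma}

\begin{proof}
Share each $\psi_Q$ equally among the $2^{d-M}$ unit $d$-cubes containing $Q$, and apply the chessboard estimate (Lemma \ref{Lchess}). Reflecting the function of one cube over the torus gives a perturbation described by a colouring $\mathsf c$ of $(\Z/2\Z)^{d-M}$. The colour of $z$ is the perturbation carried by the $M$-dimensional planes with transverse coordinates $z$ modulo $2$. Let $\alpha(\mathsf c)$ be the fraction of non-zero colours and $p(\mathsf c)$ the perturbed pressure.

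The numbers $\alpha(\mathsf c)$ add up to at most $r$ over all cubes, and at most $2^dr$ cubes contribute. Each contributes $p(\mathsf c)-p_d+O(1/\min_jL_j)$, where the error comes from the interactions across the seams of the torus. It remains to prove that
\begin{equation}\label{fold}
\mathcal D(\mathsf c):=p(\mathsf c)-p_d-2\Delta\alpha(\mathsf c)\le0.
\end{equation}

Choose two transverse coordinates $z_1,z_2$. For each of the four edges $e$ of the square $(\Z/2\Z)^2$, let $\varpi_e$ send $(z_1,z_2)$ to the endpoint of $e$ with the same parity, leaving the other coordinates unchanged. We claim that
\begin{equation}\label{submean}
\mathcal D(\mathsf c)\le\frac14\sum_e\mathcal D(\mathsf c\circ\varpi_e).
\end{equation}
To see this, regard the system as two-dimensional, the spin at $(z_1,z_2)$ being the whole configuration of a large $(d-2)$-dimensional torus. Assign to each planar bond its own interaction and a quarter of the internal energy of each endpoint. Impose periodic conditions in the variables $z_1+z_2$ and $z_1-z_2$. In these variables each unit square contains exactly one bond, and the reflections in integer lines preserve parity. Apply Lemma \ref{Lchess} to the product of the priors and the bond weights. Reflecting a bond that equals $e$ modulo $2$ produces the colouring $\mathsf c\circ\varpi_e$. In the infinite-volume limit we obtain $p(\mathsf c)\le\frac14\sum_ep(\mathsf c\circ\varpi_e)$. The same relation holds for $\alpha$ with equality, which gives \eqref{submean}.

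Among the finitely many colourings obtained from $\mathsf c$ by such operations, take one that maximizes $\mathcal D$. By \eqref{submean} it remains a maximizer under every further operation. Applying $(z_1,z_j)\mapsto(z_1+z_j,0)$ for each transverse $j\ne1$ yields a maximizer that depends only on the parity of $z$. For this colouring either all colours vanish or $\alpha\ge1/2$. In both cases $\mathcal D\le0$.
\end{proof}

Define the local deviation from $m^i$, and a defect for each bond $xy$, by
\[
D_i(x)=|P(\s-m^i)_x|,\qquad\Theta_{xy}=\prod_{i=1}^n\big(D_i(x)^2+D_i(y)^2\big).
\]

\begin{prop}\label{Plocal}
Let $\varepsilon>0$. For small $\cU$ and large $d$, every interpolating model satisfies
\[
\log\cG^s_\bL\Big(\exp\Big[d^{-3}\sum w_{xy}\Theta_{xy}\Big]\Big)\le\varepsilon d^{-3}\sum w_{xy}
\qquad\text{for all weights }w_{xy}\in[0,1].
\]
\end{prop}

\begin{proof}
Each $D_i(x)^2$ is the mean of $(\s_v-m^i_v,\s_{v'}-m^i_{v'})$ over two independent uniform neighbours $v,v'$ of $x$. Thus $\Theta_{xy}$ is a mean over $4n$ independent unit steps. With probability $1-O(1/d)$, these steps and $y-x$ use distinct coordinate axes. In that case the averaged function $\psi$ lives on a face of dimension $M=4n+1$. It is affine in each spin, has bounded coefficients, and vanishes on every $m^i$.

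Fix such steps and $y-x$, with $x$ even. We bound the $\Delta$ of Lemma \ref{Lfold} for translates of $\lambda\psi$, where $\lambda=c_0/d$. Apply Proposition \ref{Ponsager} to a perturbation $\Psi$ as in that lemma. Call a bond bad if the pair of means at its endpoints is at distance at least $\epsilon$ from every $m^j$. By \eqref{gap}, each bad bond lowers the first term of Proposition \ref{Ponsager} by at least $c_\epsilon/d$ from $V\sup(F+G/d)$. On a face without bad bonds, the means are within $\epsilon$ of a single $m^j$ by \eqref{distinct}. Hence
\[
\Psi(m)\le C\lambda\epsilon V+C\lambda\,\#\{\text{bad bonds}\}.
\]
Choose $c_0$ with $Cc_0\le c_\epsilon$. Together with Theorem \ref{Tpressure}, this gives $\Delta\le C\epsilon\lambda+Cd^{-3/2}$.

By Lemma \ref{Lfold}, a sum of $r$ distinct even translates of $\lambda\psi$ has log-exponential moment at most $C\epsilon\lambda r$ for large $d$. Now $\frac{\lambda}{2d}\sum w_{xy}\Theta_{xy}$ is an average of such sums, over the $2d$ values of $y-x$, the steps and the level sets of $w$, up to an error $O(\lambda d^{-2}\sum w_{xy})$. By H\"older's inequality its log-exponential moment is at most $C\epsilon\frac\lambda{2d}\sum w_{xy}$. Take $\epsilon=\varepsilon/C$ and scale $w$ down.
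\end{proof}

\subsubsection{Labels}

A site $x$ has \emph{label} $i$ if $(P^kD_i)(x)\le\eta$. For small $\eta$ it has at most one label, by \eqref{distinct}. It is \emph{quiet} if
\[
\sum_zP^j(x,z)\,\Theta_{z,z+e}\le2\varepsilon\qquad\text{for all }k\le j\le2k\text{ and all unit steps }e,
\]
and \emph{loud} otherwise. Distances are in the sup norm, and $*$-connectivity refers to this distance.

\begin{lemma}\label{Llabel}
Let $\varepsilon$ be small in terms of $\eta$. Then a quiet site and all its neighbours have a common label. Moreover, in every interpolating model, $r$ given sites at mutual distances larger than $10k$ are all loud with probability at most $e^{-d^{11}r}$.
\end{lemma}

\begin{proof}
If $\Theta_{xy}<\gamma:=(\eta/2)^{2n}$, then $D_i\le\eta/2$ at both endpoints for some $i$, and either endpoint determines $i$. Let $x$ be quiet and let $S,S'$ be independent simple random walks of $k$ steps. Join $x+S$ to $x+S+S'$ by the steps of $S'$, continue to $x+S'$ by undoing the steps of $S$, and add one step $e$. Each of these $2k+1$ bonds has mean defect at most $2\varepsilon$. So with probability at least $1-C\varepsilon/\gamma$, one index $i$ satisfies $D_i\le\eta/2$ along the whole path. Fix a value of $S$ for which the conditional probability is at least as large. This fixes $i$, and $P^kD_i\le\eta/2+C\varepsilon/\gamma\le\eta$ at both $x$ and $x+e$.

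For the second statement, choose a violated pair $(j,e)$ at each site, in at most $(Cd)^r$ ways. Apply Proposition \ref{Plocal} with the weights $P^j(x,z)/P^k(0,0)$ on the corresponding disjoint sets of bonds. By \eqref{heat} and Markov's inequality, each choice has probability at most $e^{-c\varepsilon d^{12}r}$.
\end{proof}

Along a loud $*$-path, take successive last exits from balls of radius $10k$. This produces loud sites at mutual distances larger than $10k$, with at most $C^d$ choices for each. Hence
\begin{equation}\label{peierls}
\cG_\bL(\text{a loud $*$-path from $x$ reaches distance }r)\le e^{-cd^{11}(r+1)}.
\end{equation}

Suppose that all loud $*$-components have diameter less than $\min_jL_j/10$. By Lemma \ref{Ltop}, the sites neither contained in nor enclosed by these components form a connected set, the \emph{sea}. By Lemma \ref{Llabel} the sea has a single label. Let $\Omega_i$ be the event that the diameters are this small and the label is $i$, and put $Z_i(\bL)=Z(\bL)\cG_\bL(\Omega_i)$. If all sides lie in $[L,3L]$, then \eqref{peierls} gives
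\begin{equation}\label{sea}
\cG_\bL\Big(\bigcup_i\Omega_i\Big)\ge1-e^{-L},\qquad
\cG_\bL(\Omega_i,\ x\text{ does not have label }i)\le e^{-cd^{11}}.
\end{equation}
For the second bound, note that a component of diameter $r$ containing or enclosing $x$ lies within distance $r$ of $x$.

The label can be read on any \emph{layer} $\{x_j=\mathrm{const}\}$. Define internal labels in the layer with its own averaging operator in place of $P$ and with threshold $2\eta$. This changes $P^kD_i$ by $O(1/d)$, so a site with label $i$ has internal label $i$ and no other. The layer has \emph{type} $i$ if $i$ is the only internal label carried by a connected set of diameter at least a quarter of the layer's shortest side. On $\Omega_i$ every layer has type $i$. Indeed, the $*$-components of the complement of the sea are too small to carry another label, and by planar duality the sea crosses every two-dimensional square of that size.

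Let $Z_i^{(j)}$ be the partition function restricted to configurations in which all layers orthogonal to direction $j$ have type $i$. Then
\begin{equation}\label{transfer}
Z_i^{(j)}(\bL)=\tr S^{L_j/2},\qquad0\le Z_i^{(j)}(\bL)-Z_i(\bL)\le e^{-L}Z(\bL).
\end{equation}
Here $S=TT^*$, where $T$ is the bounded non-negative kernel between an even and an odd layer, with half of each layer's energy and the indicators of type $i$ included. The operator $S$ is positive, of trace class, and independent of $L_j$. The same representation without indicators, and the monotonicity of $(\tr S^N)^{1/N}$, give
\begin{equation}\label{mono}
Z(\bL)\le Z(L)^{V/L^d}\qquad\text{if all }L_j\ge L.
\end{equation}

\subsubsection{Contraction near a maximizer}

Fix $i$ and one of its interpolating models. Put $X_x=\chi_x^{-1/2}(\s_x-m^i_x)$, where $\chi_x$ is the covariance of $\s_x$ under $\nu^i$. Let $\ell_x$ now denote the log-Laplace transform of $X_x$ under $\nu^i$. Given one sublattice, the spins of the other are independent, with their $\nu^i$-laws tilted by the fields
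\begin{equation}\label{field}
\theta_x=B_x(PX)_x+\tilde u_x,\qquad\tilde u_x=s\chi_x^{1/2}u_x.
\end{equation}
Here $B_x$ is $B=s\chi_\ev^{1/2}J\chi_\od^{1/2}$ for even $x$ and $B^T$ for odd $x$. By non-degeneracy, $\|B\|\le\kappa<1$ on $\cU$. We fix $\kappa<\kappa_1<\kappa_2<1$. The fields \eqref{field} are bounded by a constant, and we only consider fields obeying this bound. We have
\[
\nabla\ell_x(\theta)=\theta+O(|\theta|^2),\qquad\nabla^2\ell_x(\theta)=1+O(|\theta|),\qquad\|\nabla^2\ell_x\|\le C_1,
\]
with $C_1\ge1$.

The \emph{Gibbs sampler} resamples the two sublattices alternately and preserves every Gibbs measure. We confine it to a box $D$ with $|D|\le e^{d^5}$ by setting $X$ and $\theta$ to zero outside $D$. In $t$ steps this has no effect at distance larger than $t+1$ from the complement of $D$. Given a field $\theta$ on one sublattice, draw $X$ from the tilted product law and let $\theta'$ be the field it produces on the other. Let $\theta^{x,\tau}$ be the field produced when $X_x$ is replaced by $\tau X_x$, for $\tau\in[0,1]$. Put $\cT\Phi(\theta)=\E_\theta\Phi(\theta')$.

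Large fields do occur, and we have to tolerate them on sparse sets. Let $\eta_1$ be defined by $kC_1^k\eta_1=(1-\kappa_1)\eta_0$. A field is \emph{calm} if, pointwise,
\[
|\theta|\le\eta_0+r_1+\dots+r_k\quad\text{for some functions }r_j\ge0\text{ with }\|P^jr_j\|_\infty\le C_1^{k-j}\eta_1.
\]
The calm fields form a convex set containing $0$, and they satisfy $P^j|\theta|\le2\eta_0$ for $j\ge k$. For small $\eta$ and $\cU$, the field \eqref{field} is calm if all sites within distance $k$ of $D$ have label $i$, as one sees by taking $r_k=|\theta|$. Define
\[
W_x(\theta)=1+\sum_{j=0}^{k-1}A^{j+1}(P^{2j}|\theta|)_x,\qquad
\|\Phi\|_*=\sup_{\theta\text{ calm}}\ \sup_x\frac{|\nabla_x\Phi(\theta)|}{W_x(\theta)}.
\]

\begin{lemma}\label{Ldyn}
Let $A$ be large, $\eta_0$ small in terms of $A$, $\cU$ small and $d$ large.
\begin{enumerate}[\rm(a)]
\item If $\theta$ is calm, the event $\mathcal A$ that all the $\theta^{x,\tau}$ are calm has probability at least $1-e^{-d^{12}}$.
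\item For every $C^1$ function $\Phi$ and every $t\ge0$, with $C$ independent of $A$,
\[
\|\cT^t\Phi\|_*\le C\kappa_2^t\|\Phi\|_*+Ce^{-d^{12}}\|\Phi\|_\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N_v=B_v\big(P(X-\E_\theta X)\big)_v+\tilde u_v$. For small $\eta_0$,
\[
|\theta'|\le\kappa_1\eta_0+C_1\sum_{j=1}^kPr_j+|N|.
\]
The term $C_1Pr_1$ is at most $(1-\kappa_1)\eta_0$. Taking $r'_{j-1}=C_1Pr_j$ for $j\ge2$ and $r'_k=|N|$, we see that $\theta'$ is calm as soon as $\|P^k|N|\|_\infty\le\eta_1$.

The variable $(P^k|N|)_z$ has mean at most $Cd^{-1/2}+\|\tilde u\|_\infty$. It changes by at most $CP^{k+1}(z,x)$ when $X_x$ is changed. By \eqref{heat} and the bounded differences inequality, it exceeds $\eta_1/2$ with probability at most $e^{-c\eta_1^2d^{15}}$. Take a union bound over the sites $z$ within distance $k+1$ of $D$. The remaining margin $\eta_1/2$ allows for the replacement of one spin.

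(b) Write $\delta=e^{-d^{12}}$ and let $\theta$ be calm. We have $\E|\theta'|\le C_1P|\theta|+Cd^{-1/2}+\|\tilde u\|_\infty$ and $|\theta^{x,\tau}-\theta'|\le C/d$ pointwise. Therefore
\[
\overline W_x:=\frac1{2d}\sum_{v\sim x}\E\sup_\tau W_v(\theta^{x,\tau})
\le1+\frac{C_1}A\sum_{j=1}^{k-1}A^{j+1}(P^{2j}|\theta|)_x+CA^k\eta_0,
\]
where we used $P^{2k}|\theta|\le2\eta_0$ for the last term of $W_v$. For large $A$ and then small $\eta_0$, it follows that
\begin{equation}\label{weight}
\overline W_x\le2W_x(\theta),\qquad(\kappa+C|\theta_x|)\overline W_x\le\kappa_1W_x(\theta).
\end{equation}

Since $\theta^{x,0}$ is independent of $X_x$,
\begin{align}
\nabla_x\cT\Phi(\theta)&=\E_\theta\big[(X_x-\E_\theta X_x)\,\partial_x\Phi\big],\label{grad}\\
\partial_x\Phi&:=\Phi(\theta')-\Phi(\theta^{x,0})=\frac1{2d}\sum_{v\sim x}\int_0^1\big(\nabla_v\Phi(\theta^{x,\tau}),B_vX_x\big)\,d\tau.\label{incr}
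\end{align}
Splitting according to $\mathcal A$, we first obtain
\begin{equation}\label{onestep}
\|\cT\Phi\|_*\le C\|\Phi\|_*+C\delta\|\Phi\|_\infty.
\end{equation}

Next we show that $\nabla_v\cT\Phi$ hardly depends on a single spin. The increment $\partial_v\Phi$ is a function of the resampled spins alone. It is bounded by $C_A\|\Phi\|_*$ on $\mathcal A$ and by $2\|\Phi\|_\infty$ elsewhere. The fields $\theta^{x,\tau}$ and $\theta^{x,0}$ differ by $O(1/d)$ at $2d$ sites. By Pinsker's inequality, their product laws are within $Cd^{-1/2}$ in total variation. When both fields are calm, \eqref{grad} thus gives
\begin{equation}\label{smooth}
|\nabla_v\cT\Phi(\theta^{x,\tau})-\nabla_v\cT\Phi(\theta^{x,0})|\le C_Ad^{-1/2}\|\Phi\|_*+C\delta\|\Phi\|_\infty.
\end{equation}
For all fields, $|\nabla_v\cT\Phi|\le C\|\Phi\|_\infty$.

Now apply \eqref{grad} and \eqref{incr} to $\cT\Phi$, and use \eqref{smooth} to set $\tau=0$. By independence, the average over $X_x$ then produces the matrix $\nabla^2\ell_x(\theta_x)B_v^T$, whose norm is at most $\kappa+C|\theta_x|$. By \eqref{weight},
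\[
\|\cT^2\Phi\|_*\le\kappa_1\|\cT\Phi\|_*+C_Ad^{-1/2}\|\Phi\|_*+C\delta\|\Phi\|_\infty.
\]
For large $d$ we have $\kappa_1\kappa_2+C_Ad^{-1/2}\le\kappa_2^2$. Iterating from \eqref{onestep} proves (b).
\end{proof}

Put $t_0=2d^{11}$. Integrating the gradient along the segment from $0$ to $\theta$, we get
\begin{equation}\label{forget}
|\cT^{t_0}\Phi(\theta)-\cT^{t_0}\Phi(0)|\le e^{-d^{10}}\big(\|\Phi\|_*+\|\Phi\|_\infty\big)\qquad\text{for calm }\theta.
\end{equation}

\subsubsection{From one scale to all scales}

For $L=L_0,2L_0,4L_0,\dots$ put
\[
\delta_L=e^{-L/L_0}(10L)^{-4d},\qquad\varphi_i(L)=L^{-d}\log Z_i(L).
\]
Note that $(10L)^{3d}\delta_L^2\le\delta_{2L}$ and $\delta_{L_0}=e^{-O(d^3)}$. Call $i$ \emph{active} at $L$ if $Z_i(L)\ge\delta_LZ(L)$. We prove by induction that every $i$ active at $L$ satisfies
\begin{equation}\label{induct}
|\log Z_i(\bL)-\varphi_i(L)V|\le\delta_L\qquad\text{for all }\bL\in\{L,L+2\}^d.
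\end{equation}

\begin{lemma}\label{Lbase}
Statement \eqref{induct} holds for every $i$ active at $L_0$.
\end{lemma}

\begin{proof}
Use the interpolating models of $i$ on the tori $\bL\in\{L_0,L_0+2\}^d$, whose volumes are $e^{O(d^3)}$. Let $\Omega^0_j$ be the event that all sites are quiet with label $j$. By Lemma \ref{Llabel}, the union of these events has probability at least $1-Ve^{-d^{11}}$ for every $s$. On $\Omega_j^0$ the average of $D_j$ over each sublattice is at most $\eta$. So the sublattice magnetizations are within $\eta$ of $a^j$ and $b^j$, and $E/V=e(m^j)+O(\eta)$.

By \eqref{energy}, the ratios $\cG^s_\bL(\Omega_j^0)/\cG^s_\bL(\Omega_i^0)$ are non-decreasing in $s$. Since $i$ is active,
\begin{equation}\label{cubic}
\cG^s_{L_0}(\Omega_i^0)\ge\delta_{L_0}/4\qquad\text{for all }s\in[0,1].
\end{equation}
At $s=0$ the spins are independent, so $\cG^0_\bL(\Omega_i^0)\ge1-e^{-d^{10}}$ on each of our tori. Let $s_*\le1$ be maximal such that $\cG_\bL^s(\Omega_i^0)\ge e^{-d^4}$ on all of them for $s\le s_*$.

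Fix $s\le s_*$ and run the stationary Gibbs sampler for $t_0+2$ steps. Each step leaves one sublattice unchanged, so it cannot lead from $\Omega^0_j$ to $\Omega^0_{j'}$ with $j'\neq j$. The events $\Omega_i^0$ at the first and at the last time therefore differ with probability at most $e^{-d^{11}/2}$. The energy $E$ is the sum of the even translates of one bounded local function. Let $\Phi$ be the expectation of this function at the last time, given the field after $t_0$ steps. Then $\Phi$ and each $\nabla_x\Phi$ are bounded.

Take for $D$ a box of radius $2t_0$. On $\Omega^0_i$ the initial field is calm, so \eqref{forget} applies, and $\cT^{t_0}\Phi(0)$ does not depend on the torus. Hence there is a function $\bar e(s)$, the same for all our tori, such that
\[
\frac{d}{ds}\log\nu^i\big(e^{sE}\mathbf 1_{\Omega_i^0}\big)=\cG_\bL^s(E\,|\,\Omega_i^0)=V\bar e(s)+O(e^{-d^9}).
\]
Integrating gives
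\begin{equation}\label{TI}
\log\nu^i\big(e^{s_*E}\mathbf 1_{\Omega_i^0}\big)=V\int_0^{s_*}\bar e(s)\,ds+O(e^{-d^9}).
\end{equation}
Since $V\le2L_0^d$, we deduce from \eqref{TI}, \eqref{mono} and \eqref{cubic} that
\[
\cG^{s_*}_\bL(\Omega_i^0)\ge\tfrac12\,\cG^{s_*}_{L_0}(\Omega_i^0)^{V/L_0^d}\ge\delta_{L_0}^2/32>e^{-d^4}.
\]
By continuity $s_*=1$. At $s=1$, replacing $\Omega_i^0$ by $\Omega_i$ in \eqref{TI} changes the left side by at most $e^{-d^{10}}$. This proves \eqref{induct}.
\end{proof}

\begin{lemma}\label{Lstep}
Suppose that \eqref{induct} holds for every index active at $L$. Then these indices satisfy \eqref{induct} at $2L$, and no other index is active at $2L$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_L$ and $\mathcal F=\{L,L+2,2L,2L+2\}^d$. Let $i$ be active and put $\varphi=\varphi_i(L)$. By \eqref{mono} and the choice of $L_0$,
\begin{equation}\label{labelerr}
e^{-L}Z(\bL)\le e^{-L}\delta^{-3^d}e^{\varphi V}\le\delta^3e^{\varphi V}\qquad(\bL\in\mathcal F).
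\end{equation}
By \eqref{transfer}, $\log Z_i$ and $\log Z_i^{(j)}$ therefore differ by at most $3\delta^3$ whenever one of them is within $1/2$ of $\varphi V$.

Apply Lemma \ref{Ltrace} in direction $1$, with $N=L/2$. It extends \eqref{induct} to $L_1\in\{2L,2L+2\}$, with error $10L\delta$. Repeating this in each direction gives
\begin{equation}\label{extend}
|\log Z_i(\bL)-\varphi V|\le\delta':=(10L)^d\delta\qquad(\bL\in\mathcal F).
\end{equation}
Now apply the lemma once more, in any direction $j$ and with any transverse sides occurring in $\mathcal F$. The eigenvalues $\lambda_0\ge\lambda_1\ge\dots$ of $S$ satisfy
\begin{equation}\label{spec}
\sum_{l\ge1}(\lambda_l/\lambda_0)^{L/2}\le4L\delta'\le e^{-L/L_0}.
\end{equation}
For $L_j\in\{2L,2L+2\}$ this error is squared, and we get $|\log Z_i(\bL)-\frac{L_j}2\log\lambda_0|\le17(L\delta')^2$. So changing one side within $\{2L,2L+2\}^d$ changes $V^{-1}\log Z_i$ by at most $34(L\delta')^2(2L)^{-d}$. After at most $d$ such changes,
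\[
|\log Z_i(\bL)-\varphi_i(2L)V|\le68d(L\delta')^2\le(10L)^{3d}\delta^2\le\delta_{2L}.
\]

For the second statement, let $i$ maximize $Z_i(L)$. It is active, and $Z(L)\le2nZ_i(L)$. For an inactive $i'$ put $r(\bL)=Z_{i'}(\bL)e^{-\varphi V}$, so that $r(L)\le2n\delta$. By \eqref{transfer} and \eqref{labelerr}, doubling one side replaces $r$ by at most $(r+\delta^3)^2$. Hence $r(2L)\le(3n\delta)^2$. By \eqref{extend}, $Z(2L)\ge\frac12e^{\varphi(2L)^d}$, so $i'$ is inactive at $2L$.
\end{proof}

\subsubsection{The Gibbs states}

The sets of active indices are non-empty and decrease with $L$. Let $\cS$ be their final value. For $i\in\cS$ we have $\varphi_i(L)\to p_d$, because $\delta_LZ(L)\le Z_i(L)\le Z(L)$. Summing \eqref{extend} over dyadic scales gives $L^d|\varphi_i(L)-p_d|\to0$. This proves (iv), and shows that $\cG_L(\Omega_i)\to1/|\cS|$.

Along a subsequence, $\cG_L(\cdot\,|\,\Omega_i)$ converges weakly to a $\Gamma$-invariant measure $\omega_i$ for each $i\in\cS$. By \eqref{sea}, conditioning on $\Omega_i$ differs by $o(1)$ in total variation from conditioning on the type of one distant layer. Hence $\omega_i$ satisfies the DLR equations. Having label $i$ is a closed condition, so \eqref{sea} also gives
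\begin{equation}\label{pure}
\omega_i(x\text{ does not have label }i)\le e^{-d^{10}},\qquad\omega_i(D_i(x))\le2\eta.
\end{equation}
For small $\eta$ this proves (i) and shows that the $\omega_i$ are distinct.

For (iii), let $\phi,\phi'$ be continuous and separated in direction $j$. On the cubic torus of side $2L$, condition on all layers orthogonal to $j$ having type $i$. This again differs by $o(1)$ from conditioning on $\Omega_i$. Normalize $S$ so that $\lambda_0=1$, and let $v$ be its top unit eigenvector. The slab carrying $\phi$, enlarged to end at even layers, defines an operator $S_\phi$. Its kernel is bounded in absolute value by $\|\phi\|_\infty$ times the kernel of a power of $S$, so $\|S_\phi\|\le\|\phi\|_\infty$. By \eqref{spec}, the expectation of $\phi\phi'$ equals
\[
\langle v,S_\phi S^{r'}S_{\phi'}v\rangle+o(1),\qquad2r'\ge r-2,
\]
and the expectation of $\phi$ equals $\langle v,S_\phi v\rangle+o(1)$. Also $\lambda_1\le e^{-2/L_0}$. This gives (iii) with $c_d=1/L_0$, the bound being trivial for $r\le2$. Bounded measurable functions follow by approximation. In particular, each $\omega_i$ is ergodic under $N\Z^d$ for every even $N$.

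For (ii), first let $\omega$ be a $\Gamma$-invariant Gibbs state. Let $\phi$ be a continuous function of the spins in $[0,l]^d$, where $l$ is a power of $2$. Let $\bar\phi$ be the average of its reflected copies over the $V/l^d$ blocks of a torus, and perturb $-H$ by $tV\bar\phi$. The perturbed partition function is again the trace of a power of a positive operator in each direction. As in \eqref{mono}, the perturbed pressure is at most its value on the torus of side $L$. By Lemma \ref{Ltangent} it is at least $p_d+t\omega(\phi)$. Taking $t=u/L^d$ gives
\[
u\,\omega(\phi)\le\log\big(Z(L)e^{-p_dL^d}\big)+\log\cG_L\big(e^{u\bar\phi}\big).
\]
Write $\bar\phi$ as an average of averages over large fixed boxes. Local convergence and the ergodicity of $\omega_i$ then show that $\bar\phi\to\omega_i(\phi)$ in probability on $\Omega_i$, along our subsequence. By (iv),
\[
u\,\omega(\phi)\le\log\sum_{i\in\cS}e^{u\omega_i(\phi)}.
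\]
Letting $u\to\infty$, we get $\omega(\phi)\le\max_i\omega_i(\phi)$ for every continuous local $\phi$. By the Hahn-Banach theorem, $\omega$ is a convex combination of the $\omega_i$.

A general periodic Gibbs state has finitely many images under $\Gamma$, and their average is such a combination. The state has a bounded periodic density with respect to this average. By ergodicity the density is almost surely constant under each $\omega_i$ that occurs. This proves (ii) and completes the proof of Theorem \ref{Tphases}.\qed

\subsection{Proof of Theorem \ref{Tselect}}

Let $i\in\cS$, and let $p(s)=\lim V^{-1}\log\nu^i(e^{sE})$. Let $p_j(s)$ be the supremum of the Onsager-corrected function of this interpolating model over a small fixed neighbourhood of $m^j$. By Theorem \ref{Tpressure} and \eqref{gap},
\[
p(s)=\max_jp_j(s)+O(d^{-3/2}).
\]
The corrected function depends on $s$ through $se+s^2g/d$. By \eqref{energy},
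\[
p_j(s)\le p_j(1)-2c_*(1-s)\quad(j\ne i),\qquad p_i(s)\le p_i(1)+C(1-s).
\]
By \eqref{pure}, the mean of $E$ per site under $\omega_i$ is $O(\eta)$. For small $\eta$, Lemma \ref{Ltangent} gives $p(s)\ge p(1)-c_*(1-s)$.

Take $1-s=C'd^{-3/2}$ with $C'$ large. Then $\max_jp_j(s)$ cannot be attained at any $j\ne i$, so $p_i(1)\ge\max_jp_j(1)-Cd^{-3/2}$. By non-degeneracy, $p_j(1)=\pi_j+O(d^{-2})$ up to an additive constant independent of $j$. This proves the first claim.

At fixed $d$, the set of parameters for which $i\in\cS$ is closed in $\cU$. Indeed, a weak limit of states $\omega_i$ is a $\Gamma$-invariant Gibbs state for the limiting parameters, and it satisfies \eqref{pure}. By Theorem \ref{Tphases}(ii) it must give positive weight to a phase with index $i$. The closed sets $\{\cS\cap\cS_0\ne\emptyset\}$ and $\{\cS\setminus\cS_0\ne\emptyset\}$ cover the path and each contains an endpoint, so they meet on it.\qed

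\subsection{Proof of Corollary \ref{Potts}}

Represent the colours by the vertices of the standard simplex, centred in its affine hull. Then $J=\pm\beta\,\mathrm{Id}$.

(a) Write the colour frequencies on the two sublattices as $x_c/q$ and $y_c/q$, and put $t=\beta/q$. Under the constraints $\sum_cx_c=\sum_cy_c=q$, and for any real $\mu$, the function $2qf$ equals $\sum_c\vartheta(x_c,y_c)$ up to a constant, where
\[
\vartheta(x,y)=-txy-x\log x-y\log y+(\mu+1)(x+y).
\]
For fixed $x$ the maximum is at $y=r(x):=e^{\mu-tx}$, and the derivative of $\max_y\vartheta$ is $\log(r(r(x))/x)$.

If $t<1$, take $\mu=t$. Then $(r\circ r)'\le te^{t-1}<1$, so $(1,1)$ is the only maximizer of $\vartheta$ and it is non-degenerate. Hence $n=1$.

If $t>1$, let $m>0$ solve $m=\tanh(tm)$, and take $\mu=\log(1+m)+t(1-m)$. Then $r(1\pm m)=1\mp m$. The function $(r\circ r)''$ has only one zero, which is simple, so $r(r(x))-x$ has at most three zeros counted with multiplicity. They are $1\pm m$ and the fixed point of $r$, which lies between them. Thus $\vartheta$ has exactly the two maximizers $(1\pm m,1\mp m)$, both non-degenerate. For even $q$, the constraints are met exactly when each is used for half of the colours. So $f$ has $\binom q{q/2}$ non-degenerate maximizers. They form one orbit under colour permutations, and Theorem \ref{Tphases} applies.

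(b) Here $f(a,b)=\frac12f(a,a)+\frac12f(b,b)-\frac\beta4|a-b|^2$, and $f(a,a)$ is the Curie-Weiss-Potts function. At $\beta_c=\frac{2(q-1)}{q-2}\log(q-1)$ it has one disordered and $q$ ordered global maximizers, all non-degenerate \cite{EW}. The difference between the ordered and disordered local maxima has positive derivative in $\beta$. Theorem \ref{Tselect} gives a point $\beta_c+O(1/d)$ where the disordered phase coexists with an ordered one, and hence by symmetry with all of them.\qed

\subsection{Proof of Theorem \ref{Tclt}}

If $l$ sites form a set of diameter $r$, they split into two groups separated by at least $r/l$ in one coordinate. By Theorem \ref{Tphases}(iii), the joint cumulants of their spins are at most $C_le^{-c_dr/l}$. So the $l$-th cumulant of a sum of spins over the box is $O(R^d)$ at fixed $d$. After normalization the covariance converges and the higher cumulants vanish, which proves the CLT.

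To identify the covariance, we use the variables of \eqref{field} with $s=1$. For local functions put
\[
[\phi,\phi']=\sum_{x\text{ even}}\Cov_{\omega_i}(\phi,\phi'\circ\tau_x),
\]
where $\tau_x$ is the translation by $x$. This form is positive semidefinite, and it is unchanged by even translations of either argument. Decompose
\begin{equation}\label{decomp}
X_x=B_x(PX)_x+\tilde u_x+Y_x+\varrho_x,\qquad
Y_x=X_x-\nabla\ell_x(\theta_x),\quad\varrho_x=\nabla\ell_x(\theta_x)-\theta_x.
\end{equation}
We claim that each component $\varrho$ of $\varrho_x$ satisfies
\begin{equation}\label{rem}
[\varrho,\varrho]\le CA^{-2}+o(1)\qquad(d\to\infty),
\end{equation}
with $C$ independent of $A$.

Let $\Phi(\theta)$ be the sum of the translates of $\varrho$ over one sublattice of a box of side $R=L_0^{2d}$. By Theorem \ref{Tphases}(iii),
\[
\big|[\varrho,\varrho]-2R^{-d}\Var_{\omega_i}\Phi\big|\le(CdL_0)^{d+2}/R=o(1).
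\]
Let $D$ be this box enlarged by $2t_0$, so that $|D|\le2R^d\le e^{d^5}$. Since $|\nabla_x\Phi|\le C|\theta_x|$, we have $\|\Phi\|_*\le C/A$.

Run the confined sampler for $t_0$ steps from $\omega_i$. The final value of $\Phi$ has the same law as under $\omega_i$. By \eqref{pure} and Lemma \ref{Ldyn}(a), the initial field is calm and $\mathcal A$ holds at every step, outside an event of probability $e^{-d^9}$. That event contributes $o(1)$ to all the estimates below. Decompose $\Var\Phi$ into the variance of $\cT^{t_0}\Phi$ at the initial field and the conditional variances of the $t_0$ steps. The first term is $o(1)$ by \eqref{forget}. By the Efron-Stein inequality and \eqref{incr}, the step that is followed by $t$ further steps contributes at most
\[
\sum_{x\in D}\E\big(\partial_x\cT^t\Phi\big)^2\le C\|\cT^t\Phi\|_*^2\,\E\Big[\mathbf 1_{\mathcal A}\sum_{v\in D}W_v(\theta')^2\Big]+e^{-d^8}.
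\]
For a calm field, $\sum_v|\theta'_v|=\sum_z(P^k|\theta'|)_z\le4\eta_0|D|$. If $\eta_0\le A^{-2k}$, this gives $\sum_{v\in D}W_v^2\le C|D|$. Summing over $t$ with Lemma \ref{Ldyn}(b) proves \eqref{rem}.

Let $\tilde\Sigma$ be the $2K\times2K$ matrix of the form $[\cdot,\cdot]$ on the components of $X$ at one even and one odd site. By the DLR equations, $Y_x$ is uncorrelated with $X_z$ for $z\ne x$. By \eqref{pure}, $\Cov(Y_x,X_x)=\omega_i(\nabla^2\ell_x(\theta_x))=1+O(\eta_0)$. Pairing \eqref{decomp} with $X$, and using \eqref{rem} and the Cauchy-Schwarz inequality, we find for large $d$
\[
\begin{pmatrix}1&-B\\-B^T&1\end{pmatrix}\tilde\Sigma=1+O(\eta_0)+O\big(A^{-1}\|\tilde\Sigma\|^{1/2}\big).
\]
Since $\|B\|\le\kappa<1$, the matrix $\tilde\Sigma$ is bounded, and it is within $O(A^{-1})$ of the inverse of the matrix on the left. Returning to the spins $\s$ turns this inverse into the inverse of \eqref{Hess}, up to $O(\|J-J^0\|)$. Taking $A$ large and $\cU$ small completes the proof.\qed

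\section{Conclusion}

When its maximizers are non-degenerate, the bipartite multispecies Curie-Weiss model describes the periodic equilibrium states of the lattice system in high dimension. It lists the possible phases and gives their magnetizations and Gaussian fluctuations to leading order. The Onsager term resolves the competition between them up to $O(d^{-3/2})$.

Several questions remain open. Degenerate maximizers, which occur at critical points and when a continuous symmetry is broken, are covered only by Theorem \ref{Tpressure}. Non-periodic states, such as interface states, are not classified. The dimension $d_0$ is not explicit, and the decay rate $c_d=2^{-d^2}$ given by the proof is far below the expected one. It would also be natural to allow couplings within a sublattice, as in the metamagnets of \cite{KC}.

\appendix

\section{Technical tools}

We use the following known results.

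\begin{lemma}[Chessboard estimate {\cite{FILS,Bis}}]\label{Lchess}
Let $\mu$ be a probability measure on configurations of a torus with even sides, reflection positive for all reflections in integer coordinate hyperplanes. For each of the $V$ closed unit cubes $Q$, let $\phi_Q\ge0$ be a bounded function of the spins in $Q$. Let $\phi_{Q\to Q'}$ be its image in $Q'$ under successive reflections. Then
\[
\mu\Big(\prod_Q\phi_Q\Big)\le\prod_Q\mu\Big(\prod_{Q'}\phi_{Q\to Q'}\Big)^{1/V}.
\]
\end{lemma}

Reflection positivity holds whenever $\mu$ is reflection invariant and the two halves of the torus are conditionally independent given the spins on the reflecting hyperplanes. This covers \eqref{H} for every $J$, and reflection-invariant product measures.

\begin{lemma}[Self-bounding functions {\cite{Mau}, \cite[Theorem 6.19]{BLM}}]\label{Lself}
Let $Y\ge0$ be a function of independent variables, and let $Y_x$ be its infimum over the $x$-th variable. If $\sum_x(Y-Y_x)^2\le\alpha Y$ with $\alpha<2$, then $\log\E e^Y\le\E Y/(1-\alpha/2)$.
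\end{lemma}

For a convex function of bounded vectors, $Y-Y_x\le C|\nabla_xY|$.

\begin{lemma}[Tangent inequality {\cite[Chapter 16]{Geo}}]\label{Ltangent}
Add to $-H$ a bounded periodic interaction of finite range. The pressure increases by at least the mean of this interaction per site in any periodic Gibbs state of $H$.
\end{lemma}

\begin{lemma}\label{Ltop}
Let $d\ge2$, and let all $*$-components of a subset of the torus have diameter less than $\min_jL_j/10$. Fill in the holes of these components. The union of the filled sets has $*$-components obeying the same bound, and its complement is connected.
\end{lemma}

Indeed, each component lifts to $\Z^d$, and filling does not change its diameter. Two filled sets are either nested, or disjoint and not $*$-adjacent. The exterior $*$-boundary of a finite $*$-connected set is connected \cite{Tim}, so any path can be diverted around the maximal filled sets.

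\section{An approximation lemma for traces}

\begin{lemma}\label{Ltrace}
Let $S$ be a positive trace-class operator with eigenvalues $\lambda_0\ge\lambda_1\ge\dots$, and let $N\ge1$. Suppose that $|\log\tr S^{N'}-N'\varphi|\le\delta\le1/(10N)$ for $N'=N$ and $N'=N+1$. Then
\[
\sum_{l\ge1}(\lambda_l/\lambda_0)^{N'}\le(4N\delta)^{N'/N}\quad(N'\ge N),\qquad
|\log\tr S^{N'}-N'\varphi|\le10N\delta\quad(N\le N'\le3N).
\]
\end{lemma}

\begin{proof}
The inequalities $\tr S^{N+1}\le\lambda_0\tr S^N$ and $\lambda_0^N\le\tr S^N$ give $|\log\lambda_0-\varphi|\le2\delta$. Hence
\[
\sum_{l\ge1}(\lambda_l/\lambda_0)^N\le e^{(2N+1)\delta}-1\le4N\delta.
\]
The first claim follows from $\sum x_l^p\le(\sum x_l)^p$ for $p\ge1$. It implies $|\log\tr S^{N'}-N'\varphi|\le2N'\delta+4N\delta$, which gives the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields}, 168, 2017.

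\bibitem{Bis} M.~Biskup. Reflection positivity and phase transitions in lattice spin models. In \emph{Methods of Contemporary Mathematical Statistical Physics}, Lecture Notes in Math. 1970. Springer, 2009.

\bibitem{BC} M.~Biskup and L.~Chayes. Rigorous analysis of discontinuous phase transitions via mean-field bounds. \emph{Comm. Math. Phys.}, 238, 2003.

\bibitem{BCC} M.~Biskup, L.~Chayes, and N.~Crawford. Mean-field driven first-order phase transitions in systems with long-range interactions. \emph{J. Stat. Phys.}, 122, 2006.

\bibitem{BK} M.~Biskup and R.~Koteck\'y. Forbidden gap argument for phase transitions proved by means of chessboard estimates. \emph{Comm. Math. Phys.}, 264, 2006.

\bibitem{BI} C.~Borgs and J.~Z. Imbrie. A unified approach to phase diagrams in field theory and statistical mechanics. \emph{Comm. Math. Phys.}, 123, 1989.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

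\bibitem{CMO} F.~Camilli, E.~Mingione, and G.~Osabutey. Limit theorems for the non-convex multispecies Curie-Weiss model. arXiv:2502.20155, 2025.

\bibitem{CL} D.~Conlon and J.~Lee. Finite reflection groups and graph norms. \emph{Adv. Math.}, 315, 2017.

\bibitem{EW} R.~S. Ellis and K.~Wang. Limit theorems for the empirical vector of the Curie-Weiss-Potts model. \emph{Stochastic Process. Appl.}, 35, 1990.

\bibitem{FC} M.~Fedele and P.~Contucci. Scaling limits for multi-species statistical mechanics mean-field models. \emph{J. Stat. Phys.}, 144, 2011.

\bibitem{FILS} J.~Fr\"ohlich, R.~Israel, E.~H. Lieb, and B.~Simon. Phase transitions and reflection positivity. I. \emph{Comm. Math. Phys.}, 62, 1978.

\bibitem{FSS} J.~Fr\"ohlich, B.~Simon, and T.~Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.}, 50, 1976.

\bibitem{GC} I.~Gallo and P.~Contucci. Bipartite mean field spin systems. Existence and solution. \emph{Math. Phys. Electron. J.}, 14, 2008.

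\bibitem{GY} A.~Georges and J.~S. Yedidia. How to expand around mean-field theory using high-temperature expansions. \emph{J. Phys. A}, 24, 1991.

\bibitem{Geo} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, second edition, 2011.

\bibitem{HP} D.~Hadas and R.~Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144, 2026.

\bibitem{Hat} H.~Hatami. Graph norms and Sidorenko's conjecture. \emph{Israel J. Math.}, 175, 2010.

\bibitem{KS} H.~Kesten and R.~H. Schonmann. Behavior in large dimensions of the Potts and Heisenberg models. \emph{Rev. Math. Phys.}, 1, 1989.

\bibitem{KC} J.~M. Kincaid and E.~G.~D. Cohen. Phase diagrams of liquid helium mixtures and metamagnets: experiment and mean field theory. \emph{Phys. Rep.}, 22, 1975.

\bibitem{LMP} J.~L. Lebowitz, A.~Mazel, and E.~Presutti. Liquid-vapor phase transitions for systems with finite-range interactions. \emph{J. Stat. Phys.}, 94, 1999.

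\bibitem{Mau} A.~Maurer. Concentration inequalities for functions of independent variables. \emph{Random Structures Algorithms}, 29, 2006.

\bibitem{OAI} OpenAI. Preprints on the spin-one Haldane gap and on the mass of the two-dimensional $O(4)$ model. \texttt{github.com/openai/math}, 2026. Cited from memory; no result of theirs is used.

\bibitem{PSp} R.~Peled and Y.~Spinka. Long-range order in discrete spin systems. arXiv:2010.03177, 2020.

\bibitem{PS} S.~A. Pirogov and Ya.~G. Sinai. Phase diagrams of classical lattice systems. \emph{Theoret. and Math. Phys.}, 25, 1975.

\bibitem{Tim} \'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.}, 141, 2013.

\bibitem{Zah} M.~Zahradn\'ik. An alternate version of Pirogov-Sinai theory. \emph{Comm. Math. Phys.}, 93, 1984.

\bibitem{HC} \emph{The critical activity of the lattice hard-core model}. Preprint, arXiv:2612.37337, 2026.

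\end{thebibliography}

\end{document}
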